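\documentclass{siamltex}

\usepackage{amsmath,amsfonts,amssymb}
\usepackage[round]{natbib}
\usepackage[T1]{fontenc}

\newcommand{\reals}{{\mathbb R}}
\newcommand{\rationals}{{\mathbb Q}}
\newcommand{\B}{{\mathcal B}}
\newcommand{\F}{{\mathcal F}}
\newcommand{\DA}{\Delta A}
\newcommand{\Db}{\Delta b}
\newcommand{\Dx}{\Delta x}
\newcommand{\mat}[1]{\begin{bmatrix} #1 \end{bmatrix}}

\title{A Three-Halves Law and a Galois Obstruction for Termwise Perturbation Bounds of Least Squares Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{document}

\maketitle

\begin{abstract}
A perturbation bound is termwise if it is found by differentiating a formula for the solution and adding the norms of the terms, one for each occurrence of the data. Grcar showed that one such bound for indefinite least squares is unattainable. This paper allows any finite list of matrix formulas, with the best one chosen for each problem. For indefinite problems with at least two unknowns and normwise perturbations, the best worst-case termwise bound from rational formulas has order $\chi^{3/2}$, where $\chi$ is the condition number. Formulas with square roots achieve order $\chi$. For ordinary least squares with componentwise perturbations, $n \ge 25$ unknowns, and at least $n+4$ equations, no scalar radicals suffice: the termwise bound of every list is unbounded on some problems whose condition numbers stay bounded. Dimensions are fixed throughout, and constants may depend on them.
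\end{abstract}

\begin{keywords}
condition number, indefinite linear least squares, perturbation theory, solvability by radicals, Tikhonov regularization
\end{keywords}

\begin{AMS}
primary 65F20; secondary 12F10, 65F35, 65G40
\end{AMS}

\section{Introduction}

This paper asks whether an unattainable perturbation bound can be repaired by starting from a better formula for the solution. \citet{Grcar2010} showed that the bound of \citet*{Bojanczyk2003} for indefinite least squares can exceed the condition number $\chi$ by an arbitrary factor. He concluded that the customary formulas of numerical linear algebra do not capture the conditioning of this problem, and he asked how to find formulas that do, both for it and for the related problems of \citet{Malyshev2003}.

The customary procedure is to differentiate an expression for the solution and to apply the triangle inequality. The following results determine what that procedure can achieve when it may use any finite list of expressions for $m \times n$ problems.
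\begin{enumerate}
\item For indefinite least squares with $n \ge 2$ and normwise perturbations, every list of rational formulas gives a bound of order at least $\chi^{3/2}$ on some problems with $\chi \to \infty$. The exponent $3/2$ is sharp. With square roots, the bound can be brought within a constant factor of $\chi$ for all problems of the given size (theorems \ref{thm:lower}, \ref{thm:upper}, \ref{thm:roots}).
\item For Tikhonov regularization with $m \ge n \ge 2$ and normwise perturbations, rational formulas give bounds that no function of $\chi$ controls. Formulas with a single square root are within a constant factor of $\chi$ (theorem \ref{thm:tikhonov}).
\item For ordinary least squares with componentwise perturbations, rational formulas fail in the same way when $m > n \ge 2$. So do formulas with arbitrarily nested scalar radicals when $n \ge 25$ and $m \ge n+4$ (theorems \ref{thm:bjorck}, \ref{thm:radicals}). The reason is that the quintic is not solvable.
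\end{enumerate}

Section \ref{sec:background} defines the bounds and reviews earlier work. Section \ref{sec:conjugate} develops the method for the negative results. Normwise perturbations are the subject of section \ref{sec:normwise}, and componentwise perturbations are the subject of section \ref{sec:componentwise}.

\section{Background}
\label{sec:background}

This section fixes the problems and says precisely which bounds are under study.

\subsection{Problems and Condition Numbers}

All the problems have the form
\begin{displaymath}
x = \arg\min_u \, (b - Au)^T J (b - Au) + \mu \, u^T u ,
\end{displaymath}
where $A \in \reals^{m \times n}$ and $b \in \reals^m$ are the data, $J$ is diagonal with $m_+$ entries $+1$ and $m_- = m - m_+$ entries $-1$, and $M = A^T J A + \mu I$ is positive definite. Ordinary least squares has $J = I$ and $\mu = 0$. Indefinite least squares (ILS) has $m_- \ge 1$, $m_+ \ge n$, and $\mu = 0$. Tikhonov regularization has $J = I$ and a fixed $\mu > 0$, which is scaled to $1$. It is always assumed that $x \ne 0$. Norms without subscripts are $2$-norms.

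With $r = b - Ax$, the first-order change to the solution is
\begin{equation}
\label{eqn:derivative}
\Dx = M^{-1} \left( \DA^T J r - A^T J \, \DA \, x + A^T J \, \Db \right) .
\end{equation}
A perturbation is \textit{admissible} in the normwise sense if $\|\DA\|_F \le \|A\|_F$ and $\|\Db\| \le \|b\|$, and in the componentwise sense if $|\DA| \le |A|$ and $|\Db| \le |b|$. The \textit{tolerance} of an entry of $A$ or $b$ is the largest admissible change to that entry. Let $K$ be the maximum of $\|\Dx\|$ over admissible $\DA$ alone, plus the maximum over admissible $\Db$ alone. The condition number is
\begin{displaymath}
\chi = K / \|x\| .
\end{displaymath}
In the normwise case this is the sum $\chi_x(A) + \chi_x(b)$ of \citet{Grcar2010}. Some admissible perturbation has $\|\Dx\| \ge K/2$, and the choice $\Db = b$ shows that $\chi \ge 1$.

\subsection{Termwise Bounds}

A \textit{rational formula} is a finite expression tree. Its leaves are $A$, $b$, or constant real matrices. Its operations are sums and products of conformable matrices, transposes, and inverses. A \textit{radical formula} may also take positive $e$-th roots of $1 \times 1$ values, for any integers $e \ge 2$. Constant factors can select entries and assemble blocks, so scalar arithmetic and block linear systems are included. A subexpression that is used twice is written out twice.

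A formula is \textit{defined} at a problem if the inverted matrices are nonsingular and the radicands are positive. It is \textit{valid} there if it also equals the solution for all nearby data.

Each leaf $A$ or $b$ is an \textit{occurrence}. The derivative of a formula $\Phi$ is a sum of \textit{terms}, each found by varying one occurrence. Let $S(\Phi)$ be the sum, over the occurrences, of the largest Frobenius norm of the term for admissible perturbations. The rules of differentiation give
\begin{equation}
\label{eqn:rules}
\begin{gathered}
S(\Phi + \Psi) = S(\Phi) + S(\Psi), \qquad
S(\Phi \Psi) \le S(\Phi) \|\Psi\| + \|\Phi\| S(\Psi), \\
S(\Phi^\alpha) = |\alpha \, \Phi^{\alpha - 1}| \, S(\Phi) \quad \mbox{for scalar reciprocals and roots.}
\end{gathered}
\end{equation}
The \textit{termwise bound} of a finite list $\F$ of formulas is
\begin{displaymath}
\B_\F = \min \left\{ S(\Phi) / \|x\| : \Phi \in \F \mbox{ is valid at the problem} \right\} ,
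\end{displaymath}
with the value $\infty$ if none is valid. The triangle inequality gives $\B_\F \ge \chi$. Further estimates of the individual terms can only enlarge the bound.

The \textit{standard formula} $\Phi_0$ obtains $x$ from the augmented system
\begin{equation}
\label{eqn:augmented}
\mat{J & A \\ A^T & -\mu I} \mat{Jr \\ x} = \mat{b \\ 0} .
\end{equation}
It is always valid, and its terms are the three in (\ref{eqn:derivative}). For normwise perturbations,
\begin{equation}
\label{eqn:bhp}
S(\Phi_0) = \|A\|_F \left( \|M^{-1}\| \, \|r\| + \|M^{-1} A^T\| \, \|x\| \right) + \|b\| \, \|M^{-1} A^T\| ,
\end{equation}
which gives the bound of \citet{Bojanczyk2003}. For componentwise perturbations of ordinary least squares, $\Phi_0$ gives the bound of \citet{Bjorck1991}, apart from the choice of norm; see also \citet[sec.\ 20.1]{Higham2002}.

\subsection{Earlier Work}

The usual termwise bounds are known to be attainable, within constants, for square linear systems \citep{Skeel1979} and for normwise perturbations of ordinary least squares \citep{Malyshev2003, Grcar2003}. Exact condition numbers for ILS are given by \citet{Li2016} and \citet{Diao2016}, and for componentwise least squares by \citet*{Cucker2007}. Those expressions subtract the terms before taking norms, so they do not decide whether some termwise bound is attainable. The counterexamples of \citet{Grcar2010} concern the single formula $\Phi_0$.

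Overestimation caused by repeated occurrences is the dependency problem of interval analysis \citep{Moore1966}. Several familiar ideas are combined below to show when it cannot be removed. Lemma \ref{lem:realization} is the standard realization of a formula by a linear fractional transformation \citep*[ch.\ 10]{Zhou1996}. Identity (\ref{eqn:slope}) is a slope expansion in the sense of \citet{Krawczyk1985}. Difference quotients between conjugate Puiseux series are used in the theory of Lipschitz saturation \citep{Pham1969}. The treatment of radicals by commutators comes from the proof of the Abel--Ruffini theorem.

\section{Conjugate Problems}
\label{sec:conjugate}

A condition number limits the change in the solution between infinitely close problems. This section shows that a termwise bound also limits the change between certain algebraically conjugate problems. Subsection \ref{sec:realization} puts formulas in a standard form, and subsection \ref{sec:criterion} derives the criterion used in all the examples.

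\subsection{Formulas as Linear Systems}
\label{sec:realization}

\begin{lemma}
\label{lem:realization}
Let $\Phi$ be a rational formula, and regard each entry of each occurrence as a separate variable $\zeta_k$. Then $\Phi = U L^{-1} V$, where each $-\zeta_k$ is exactly one entry of $L$. All other entries of $U$, $L$, $V$ lie in the field generated by the constants of $\Phi$. The matrix $L$ is nonsingular wherever $\Phi$ is defined.
\end{lemma}

\begin{proof}
Use induction on the tree. A transpose is $V^T (L^T)^{-1} U^T$. A leaf $X$, a sum, a product, and an inverse are respectively
\begin{gather*}
\mat{I & 0} \mat{I & -X \\ 0 & I}^{-1} \mat{0 \\ I}, \qquad
\mat{U_1 & U_2} \mat{L_1 & 0 \\ 0 & L_2}^{-1} \mat{V_1 \\ V_2}, \\
\mat{U_1 & 0} \mat{L_1 & -V_1 U_2 \\ 0 & L_2}^{-1} \mat{0 \\ V_2}, \qquad
\mat{0 & -I} \mat{L & V \\ U & 0}^{-1} \mat{0 \\ I} .
\end{gather*}
The last matrix is nonsingular when $L$ and $U L^{-1} V$ are.
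\end{proof}

\subsection{A Criterion for Overestimates}
\label{sec:criterion}

Consider a family of problems whose entries are real Laurent polynomials in a parameter $\lambda \to +\infty$. The values of $\lambda$ for which a given formula is valid form a semialgebraic set \citep*[ch.\ 2]{Bochnak1998}. Hence the formula is either valid for all large $\lambda$ or invalid for all large $\lambda$.

In the first case, its subexpressions and their derivatives are convergent Puiseux series in $1/\lambda$. Write $\deg$ for the largest exponent of $\lambda$ in a series, or in a matrix of series, with $\deg 0 = -\infty$. For a norm or for $S(\Phi)$, $\deg$ means the exponent of growth. A field automorphism $\sigma$ of $\mathbb C$ acts on formal Puiseux series through their coefficients. This action preserves sums, products, and degrees.

\begin{lemma}
\label{lem:conjugate}
Let $\Phi$ be a formula that is defined for all large $\lambda$, with radicals nested at most $d$ deep. Let $G$ be a group of automorphisms of $\mathbb C$ that fix the constants of $\Phi$ and all roots of unity. Suppose that for some $\kappa$, every entry $z$ of $A$ and $b$ satisfies
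\begin{equation}
\label{eqn:close}
\deg (\sigma z - z) \le \deg (\mbox{\rm tolerance of } z) - \kappa \quad \mbox{for all } \sigma \in G .
\end{equation}
Then every $\sigma$ in the $d$-th derived subgroup $G^{(d)}$, where $G^{(0)} = G$, satisfies
\begin{displaymath}
\deg (\sigma \Phi - \Phi) \le \deg S(\Phi) - \kappa .
\end{displaymath}
\end{lemma}

\begin{proof}
Use induction on $d$. Cut the tree at its outermost radicals. What remains is a rational formula in scalars $\zeta_k$, each of which is an entry of an occurrence or the value of a radical. Write it as $U L^{-1} V$ by lemma \ref{lem:realization}. If $-\zeta_k$ is in position $(i,j)$ of $L$, let $P_k = U L^{-1} e_i$ and $Q_k = e_j^T L^{-1} V$. Then $\partial \Phi / \partial \zeta_k = P_k Q_k$, while
\begin{equation}
\label{eqn:slope}
\sigma \Phi - \Phi = U L^{-1} (L - \sigma L) (\sigma L)^{-1} V = \sum_k P_k \, (\sigma \zeta_k - \zeta_k) \, \sigma Q_k .
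\end{equation}
Since $P_k$ is a column and $Q_k$ is a row, both $P_k Q_k$ and $P_k \, \sigma Q_k$ have degree $\deg P_k + \deg Q_k$. The chain rule and the equivalence of norms give
\begin{displaymath}
\deg S(\Phi) = \max_k \left( \deg P_k Q_k + \deg S(\zeta_k) \right) ,
\end{displaymath}
where $S(\zeta_k)$ means the tolerance if $\zeta_k$ is an entry of the data. It therefore suffices to show $\deg (\sigma \zeta_k - \zeta_k) \le \deg S(\zeta_k) - \kappa$ for every $k$. For entries of the data this is (\ref{eqn:close}), which settles the case $d = 0$.

Let $\zeta = g^{1/e}$ be an outermost radical. From (\ref{eqn:rules}),
\begin{displaymath}
\deg S(\zeta) = \deg S(g) + \deg \zeta - \deg g .
\end{displaymath}
If $\deg S(g) - \kappa \ge \deg g$, then $\deg (\sigma \zeta - \zeta) \le \deg \zeta \le \deg S(\zeta) - \kappa$, as required.

Otherwise, the induction hypothesis shows that all of $G^{(d-1)}$ fixes the leading coefficient of $g$. That coefficient is $c^e$, where $c$ is the leading coefficient of $\zeta$. Thus $\sigma \mapsto (\sigma c)/c$ is a homomorphism from $G^{(d-1)}$ to the abelian group of roots of unity, so it is trivial on $G^{(d)}$. For $\sigma \in G^{(d)}$, the sum in
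\begin{displaymath}
\sigma g - g = (\sigma \zeta - \zeta) \sum_{i=0}^{e-1} \zeta^i (\sigma \zeta)^{e-1-i}
\end{displaymath}
then has leading coefficient $e \, c^{e-1} \ne 0$ and degree $\deg g - \deg \zeta$. The induction hypothesis for $g$ now gives $\deg (\sigma \zeta - \zeta) \le \deg S(\zeta) - \kappa$.
\end{proof}

Given a finite list $\F$, let $\mathbb K \subset \mathbb C$ be the algebraic closure of the field generated by its constants. This field is countable, so every interval contains a real number $w \notin \mathbb K$. Such a $w$ is transcendental over $\mathbb K$. In the examples, $w$ is always chosen in this way.

\begin{theorem}
\label{thm:criterion}
Let $t$ be a real root of a polynomial $P \in \rationals(w)[Z]$ that has degree at least $2$ and is irreducible over $\mathbb K(w)$. Consider a family of problems whose entries are Laurent polynomials in $\lambda$ over $\rationals(w,t)$, with two properties.
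\begin{enumerate}
\item In each entry, any coefficient outside $\rationals(w)$ belongs to a power of $\lambda$ that is at least $\kappa$ below the degree of the tolerance of that entry.
\item The solution has a finite limit as $\lambda \to \infty$, and one entry of the limit is a nonzero rational multiple of $t$ or of $1/t$.
\end{enumerate}
If $\F$ consists of rational formulas, then $\B_\F \ge c \lambda^\kappa$ for some $c > 0$ and all large $\lambda$. The same holds for radical formulas if $P$ is a quintic with Galois group $S_5$ over $\mathbb K(w)$.
\end{theorem}

\begin{proof}
Let $G$ be the group of automorphisms of $\mathbb C$ that fix $\mathbb K(w)$. The first property implies (\ref{eqn:close}). Restriction maps $G$ onto the Galois group of $P$, so some $\sigma \in G$ moves $t$. In the quintic case, the image of every $G^{(d)}$ contains $A_5$, so $\sigma$ can be found in $G^{(d)}$. The second property gives $\deg (\sigma x - x) = \deg x = 0$. Lemma \ref{lem:conjugate} yields $\deg S(\Phi) \ge \kappa$ for each $\Phi \in \F$ that is valid for large $\lambda$.
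\end{proof}

\section{Normwise Perturbations}
\label{sec:normwise}

Subsection \ref{sec:split} confines the cancellation in (\ref{eqn:derivative}) to a single scalar. The ILS problem is then treated in subsections \ref{sec:first}--\ref{sec:roots}, and Tikhonov regularization in subsection \ref{sec:tikhonov}. Throughout, $\Lambda = \|A\|_F$. The symbols $\lesssim$ and $\asymp$ hide positive constants that depend only on $m$ and $n$.

\subsection{Splitting Off One Unknown}
\label{sec:split}

Choose an index $j$. Let $a = A e_j$, let $E$ be the identity matrix of order $n$ without column $j$, and put
\begin{displaymath}
N = E (E^T M E)^{-1} E^T, \qquad R = N A^T J, \qquad W = J - J A R ,
\end{displaymath}
with $N = 0$ if $n = 1$. The matrix $W$ is symmetric. If $u$ is a formula for a vector, then $Wu$ and $Ru$ denote the formulas supplied by the smaller augmented system
\begin{displaymath}
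\mat{J & AE \\ E^T A^T & -\mu I} \mat{Wu \\ E^T R u} = \mat{u \\ 0} .
\end{displaymath}
With $\Delta u$ standing for any term of $u$, the terms of these formulas are
\begin{equation}
\label{eqn:terms}
\begin{array}{rl}
Ru: & R \, \Delta u, \quad -R \, \DA \, Ru, \quad N \DA^T W u, \\ \noalign{\smallskip}
Wu: & W \Delta u, \quad -W \DA \, Ru, \quad -R^T \DA^T W u, \\ \noalign{\smallskip}
u_1^T W u_2: & (W u_2)^T \Delta u_1, \quad (W u_1)^T \Delta u_2, \\ \noalign{\smallskip}
& -(W u_1)^T \DA \, R u_2, \quad -(W u_2)^T \DA \, R u_1 .
\end{array}
\end{equation}
Define
\begin{displaymath}
y = Rb, \quad v = e_j - Ra, \quad p = Av = JWa, \quad q = b - Ay = JWb, \quad \gamma = v^T M v .
\end{displaymath}
Note that $y_j = 0$ and $v_j = 1$. Block elimination gives $Mv = \gamma e_j$ and $M^{-1} = N + v v^T / \gamma$. Therefore
\begin{displaymath}
x = y + \xi v \quad \mbox{where} \quad \xi = x_j = p^T J b / \gamma .
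\end{displaymath}
Finally let $s = r - \xi p = q - 2 \xi p$. Equation (\ref{eqn:derivative}) becomes
\begin{equation}
\label{eqn:split}
\Dx = \left( N \DA^T J r - R \, \DA \, x + R \, \Db \right)
+ \frac{v}{\gamma} \left( s^T J \DA \, v - p^T J \DA \, y + p^T J \Db \right) .
\end{equation}

In the upper bounds, $j$ is always chosen to maximize $(M^{-1})_{jj}$. The problem is then called \textit{critical} if
\begin{displaymath}
\xi p \ne 0, \qquad \|s\| \le \tfrac12 |\xi| \, \|p\|, \qquad \|y\| \le \tfrac12 |\xi| .
\end{displaymath}

\begin{lemma}
\label{lem:split}
With this choice of $j$, one has $1 \le \|v\| \le \sqrt n$, $\|M^{-1}\| \le n / \gamma$, and
\begin{gather}
\label{eqn:pieces}
\Lambda \|s\| + \|p\| \left( \|b\| + \Lambda \|y\| \right) \lesssim \gamma K, \qquad
\left( \|b\| + \Lambda |\xi| \right) \|R\| \lesssim K, \\
\label{eqn:standard}
S(\Phi_0) \lesssim K + \Lambda |\xi| \, \|p\| / \gamma .
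\end{gather}
If the problem is not critical, then $S(\Phi_0) \lesssim K$. If it is critical, then
\begin{equation}
\label{eqn:critical}
\|x\| \asymp |\xi|, \qquad \|r\| \asymp \|q\| \asymp |\xi| \, \|p\|, \qquad S(y) + |\xi| \, S(v) \lesssim K .
\end{equation}
\end{lemma}

\begin{proof}
No entry of the positive definite matrix $M^{-1}$ exceeds $(M^{-1})_{jj} = 1/\gamma$ in magnitude. This bounds $v = \gamma M^{-1} e_j$ and $M^{-1}$.

The two summands in (\ref{eqn:split}) are $(I - v e_j^T) \Dx$ and $v e_j^T \Dx$. Hence each has norm $\lesssim K$ for admissible perturbations. If only column $j$ of $A$ is perturbed, then $N \DA^T = 0$ and $\DA \, y = 0$, which gives the bounds for $\Lambda \|s\|$ and $\Lambda |\xi| \|R\|$. Perturbing only $b$ gives those for $\|p\| \|b\|$ and $\|b\| \|R\|$. A general $\DA$ and the triangle inequality then give the bound for $\Lambda \|p\| \|y\|$. This proves (\ref{eqn:pieces}).

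The triangle inequality in (\ref{eqn:derivative}) and (\ref{eqn:bhp}) shows $S(\Phi_0) \le K + 2 \Lambda \|M^{-1}\| \|r\|$. With $r = s + \xi p$ this is (\ref{eqn:standard}). If the problem is not critical, then (\ref{eqn:pieces}) bounds the last term of (\ref{eqn:standard}) by a multiple of $K$.

For a critical problem, the first two parts of (\ref{eqn:critical}) follow from the definition. The first summand of (\ref{eqn:split}) gives $\Lambda \|N\| \|r\| \lesssim K + \Lambda \|R\| \|x\| \lesssim K$. By (\ref{eqn:terms}),
\begin{displaymath}
S(y) \le \|R\| \left( \|b\| + \Lambda \|y\| \right) + \Lambda \|N\| \|q\|, \qquad
S(v) \lesssim \Lambda \|R\| + \Lambda \|N\| \|p\| ,
\end{displaymath}
and the last part of (\ref{eqn:critical}) follows.
\end{proof}

Thus only critical problems need a new formula, and they need it only for $\xi$.

\subsection{First Example}
\label{sec:first}

\begin{theorem}
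\label{thm:lower}
Consider ILS problems with $n \ge 2$ and normwise perturbations. For every finite list $\F$ of rational formulas there are $c > 0$ and a family of problems on which $\chi \to \infty$ and $\B_\F \ge c \, \chi^{3/2}$.
\end{theorem}

\begin{proof}
Take $w > 2$, and let $t \in (0,1)$ satisfy $t + 1/t = w$. The polynomial $Z^2 - wZ + 1$ is irreducible because $w^2 - 4$ is not a square in $\mathbb K(w)$. Let
\begin{displaymath}
A = \mat{\lambda^2 + 1 & -t/\lambda \\ 0 & 1 \\ \lambda^2 - 1 & t/\lambda}, \qquad
b = \mat{\lambda - 1/\lambda \\ w \\ \lambda + 1/\lambda}, \qquad
J = \mat{1 \\ & 1 \\ && -1} .
\end{displaymath}
Apply the splitting with $j = 2$. Direct calculation gives $N = e_1 e_1^T / (4 \lambda^2)$, $y = 0$, $\gamma = 1 - t^2$, $\xi = 1/t$, and
\begin{displaymath}
v = \mat{t/(2\lambda) \\ 1}, \qquad
p = \mat{t (\lambda - 1/\lambda)/2 \\ 1 \\ t (\lambda + 1/\lambda)/2}, \qquad
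s = \mat{0 \\ t - 1/t \\ 0}, \qquad
x = \mat{1/(2\lambda) \\ 1/t} .
\end{displaymath}
The pivots $4 \lambda^2$ and $\gamma$ of $M$ are positive, so these are ILS problems.

As $\lambda \to \infty$, the norm $\Lambda$ has order $\lambda^2$, the norms of $b$, $p$, $r$ have order $\lambda$, and $R$, $s$ are bounded. Hence (\ref{eqn:split}) gives $K = O(\lambda^2)$. Also $K \ge \|p\| \|b\| / \gamma$, so $\chi$ has order exactly $\lambda^2$.

The number $t$ enters the data only through $\pm t / \lambda$, in entries whose tolerance has degree $2$. Theorem \ref{thm:criterion} applies with $\kappa = 3$, so $\B_\F \ge c \lambda^3$.

For larger dimensions, take the direct sum of $A$ with $\lambda^2 I$ in rows of positive sign, append zero rows, and extend $b$ by zeros. The estimates are unchanged.
\end{proof}

\subsection{The Exponent $3/2$ is Achieved}
\label{sec:upper}

Consider a critical ILS problem. The formulas in this subsection and the next are positively homogeneous, of degree $-1$ in the occurrences of $A$ and of degree $1$ in those of $b$. So neither $\chi$ nor the termwise bound changes when $A$ and $b$ are scaled by positive factors. The rational formulas are also odd in $b$. With each radical formula $\Phi(A,b)$, the list will include $-\Phi(A,-b)$. It may therefore be assumed that
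\begin{displaymath}
\xi = 1, \qquad \|p\| = 1, \qquad \mbox{and so} \quad K \asymp \chi .
\end{displaymath}
Since $\mu = 0$, one has $a^T W a = a^T W b = p^T J p = \gamma$. Moreover $p^T J r = 0$, so $p^T J s = -\gamma$ and $\|s\| \ge \gamma$. Combining this inequality and $1 \lesssim \|q\| \le \|b\| + \Lambda \|y\|$ with (\ref{eqn:pieces}) gives
\begin{equation}
\label{eqn:sizes}
\Lambda \lesssim K, \qquad 1 \le 1/\gamma \lesssim K, \qquad \|b\| \lesssim \gamma K .
\end{equation}
By (\ref{eqn:standard}), the bound of Bojanczyk et al.\ is therefore $\lesssim \chi^2$. The second example of \citet{Grcar2010} has $\chi$ of order $\alpha^{-1}$ and a bound of order $\alpha^{-2}$, so the exponent for the standard formula is exactly $2$.

Write $\phi(u) = u^T W u$. For any scalar formula $\tau$, let
\begin{equation}
\label{eqn:polar}
\Phi_\tau = y + v \left( \frac{\tau}{2} + \frac{\phi(b) - \phi(b - a\tau)}{2 \tau \, \phi(a)} \right) .
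\end{equation}
Expanding the quadratic form shows that the parenthesis equals $a^T W b / a^T W a = \xi$ for all data. Thus $\Phi_\tau$ is valid wherever $\tau$ is defined and nonzero. The choice of $\tau$ affects only the termwise bound.

\begin{lemma}
\label{lem:polar}
For a normalized critical ILS problem, $S(\phi(b)) \lesssim \gamma K$. If the value of $\tau$ lies in $[1,3]$, then
\begin{displaymath}
S(\Phi_\tau) \lesssim K + S(\tau) + |\tau - 2| \, \Lambda / \gamma .
\end{displaymath}
\end{lemma}

\begin{proof}
The vectors $Ra$, $Rb$, $q$ have norms $\lesssim 1$. Also $W(b - a\tau) = J(s + (2 - \tau) p)$ and $a^T W (b - a\tau) = \gamma (1 - \tau)$. From (\ref{eqn:terms}),
\begin{align*}
S(\phi(a)) &\lesssim \Lambda, \\
S(\phi(b)) &\lesssim \|b\| + \Lambda \|y\| \lesssim \gamma K, \\
S(\phi(b - a\tau)) &\lesssim \left( \|s\| + |\tau - 2| \right) \left( \|b\| + \Lambda \right) + \gamma S(\tau)
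\lesssim \gamma K + |\tau - 2| \Lambda + \gamma S(\tau) .
\end{align*}
The second fraction in (\ref{eqn:polar}) has the value $1 - \tau/2$, and its denominator is $\asymp \gamma$. By (\ref{eqn:rules}), the value of $S$ for the parenthesis is at most a constant times
\begin{displaymath}
S(\tau) + \left[ S(\phi(b)) + S(\phi(b - a\tau)) + |\tau - 2| \, S(\phi(a)) \right] / \gamma .
\end{displaymath}
The lemma follows with (\ref{eqn:critical}).
\end{proof}

\begin{theorem}
\label{thm:upper}
There is a list $\F$ of $n+1$ rational formulas for which $\B_\F \lesssim \chi^{3/2}$ on all $m \times n$ ILS problems with the given $J$ and normwise perturbations. It consists of $\Phi_0$ and, for each $j$, the formula (\ref{eqn:polar}) in which $\tau = e_j^T A^+ b$ is obtained from (\ref{eqn:augmented}) with $J$ replaced by $I$.
\end{theorem}

\begin{proof}
By lemma \ref{lem:split} and $\chi \ge 1$, it suffices to consider normalized critical problems. If $\|s\|^2 > \gamma / n$, then (\ref{eqn:pieces}, \ref{eqn:sizes}) give
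\begin{displaymath}
\Lambda / \gamma \lesssim K / \|s\| \lesssim K \gamma^{-1/2} \lesssim K^{3/2} ,
\end{displaymath}
so $\Phi_0$ suffices by (\ref{eqn:standard}).

Suppose $\|s\|^2 \le \gamma / n$. Since $A^T A - M$ is positive semidefinite, $\|A^+\| \le (n/\gamma)^{1/2}$. From $b = A(y + 2v) + s$ it follows that $A^+ b = y + 2v + A^+ s$. This vector has norm $\lesssim 1$, and the residual of the ordinary problem has norm at most $\|s\|$. Hence
\begin{displaymath}
|\tau - 2| \le \|s\| (n/\gamma)^{1/2} \le 1, \qquad
|\tau - 2| \, \Lambda / \gamma \lesssim K \gamma^{-1/2} .
\end{displaymath}
Equation (\ref{eqn:bhp}) for the ordinary problem gives
\begin{displaymath}
S(\tau) \lesssim \Lambda \|s\| / \gamma + \left( \Lambda + \|b\| \right) \gamma^{-1/2} \lesssim K \gamma^{-1/2} .
\end{displaymath}
Lemma \ref{lem:polar} and $1/\gamma \lesssim K$ complete the proof.
\end{proof}

\subsection{Square Roots Give an Attainable Bound}
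\label{sec:roots}

In the first example, $2 \xi = w + \sqrt{w^2 - 4}$. This expression avoids the two sensitive entries of $A$. The next proof finds a comparable $\tau$ for every problem. It deletes the rows of negative sign one at a time and then restores them, solving at most one quadratic equation for each row.

\begin{theorem}
\label{thm:roots}
There is a finite list $\F$ of formulas, whose only radicals are square roots, for which $\chi \le \B_\F \lesssim \chi$ on all $m \times n$ ILS problems with the given $J$ and normwise perturbations. If $n = 1$, the formulas can be taken rational.
\end{theorem}

\begin{proof}
Consider a normalized critical problem, and put $\varepsilon = \gamma K / \Lambda$. By (\ref{eqn:standard}), $S(\Phi_0) \lesssim K (1 + 1/\varepsilon)$, so assume $\varepsilon < 1$. It suffices to find a formula $\tau$ with
\begin{equation}
\label{eqn:goal}
S(\tau) \lesssim K, \qquad |\tau - 2| \lesssim \varepsilon .
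\end{equation}
Indeed, if $|\tau - 2| \le 1$, then lemma \ref{lem:polar} gives $S(\Phi_\tau) \lesssim K$. If not, then $\varepsilon \gtrsim 1$ and $\Phi_0$ suffices.

Let $u = b - 2a$, so that $Wu = Js$. From (\ref{eqn:pieces}) and subsection \ref{sec:upper},
\begin{displaymath}
\|Wu\| \lesssim \varepsilon, \quad \|R\| \lesssim \varepsilon / \gamma, \quad \|b\| \lesssim \Lambda, \quad a^T W u = -\gamma, \quad \phi(u) = \phi(b) .
\end{displaymath}

\textit{Part 1, deleting rows.} At level $l = 0, \dots, m_-$, a total of $l$ negative rows have been deleted. Let $J_l$ be $J$ with zeros in those positions, and define $N_l$, $R_l$, $W_l$ with $J_l$ in place of $J$. Deleting negative rows preserves positive definiteness. The augmented system without those rows supplies formulas that satisfy (\ref{eqn:terms}).

For $l < m_-$, delete next the remaining negative row $i$ for which $\omega_l = -(W_l)_{ii}$ is largest. The matrix $P = J_l - W_l = J_l A N_l A^T J_l$ is positive semidefinite, so $\omega_l = 1 + P_{ii} \ge 1$. The trace of $J_l P$ is $n - 1$, so the trace of $P$ is at most $n + 2 m \omega_l$. Hence $\|W_l\| \lesssim \omega_l$. At the last level, $W_l$ is an orthogonal projector, and $\omega_l$ is defined to be $1$.

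For $l < m_-$, the vector $h = W_l e_i / \omega_l$ has norm $\lesssim 1$, and
\begin{equation}
\label{eqn:update}
R_{l+1} = R_l (I + e_i h^T), \qquad W_{l+1} = W_l + \omega_l h h^T = (I + h e_i^T) W_l .
\end{equation}
To verify this, take any vector $z$, and put $z' = z + e_i h^T z$. Entry $i$ of $W_l z'$ is zero. Hence $R_l z'$ also solves the normal equations without row $i$, and those equations do not distinguish $z'$ from $z$. Thus $R_{l+1} z = R_l z'$ and $W_{l+1} z = W_l z'$, which is (\ref{eqn:update}).

Put $\pi_l = \|W_l a\|$, $\gamma_l = a^T W_l a$, and $D_l = -a^T W_l u$. Then $\pi_0 = 1$ and $D_0 = \gamma$. By (\ref{eqn:update}), $\gamma_l \ge \gamma$ and $\|R_l\| \lesssim \varepsilon / \gamma$. There is also $C \ge 1$, depending only on $m$ and $n$, with
\begin{displaymath}
\|W_l u\| \le C \varepsilon, \qquad \pi_l \le C \pi_k \quad \mbox{for } k \le l .
\end{displaymath}

\textit{Part 2, where to stop.} Let $c = 1/(8 m C^3)$, and call level $k$ \textit{heavy} if
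\begin{displaymath}
\varepsilon < \pi_k < c \, \omega_k \gamma / \varepsilon .
\end{displaymath}
At a heavy level $k < m_-$, the update (\ref{eqn:update}) changes $D_k$ by at most $\pi_k C \varepsilon / \omega_k \le C c \gamma$. It increases $u^T W_k u$ by at most $C^2 \varepsilon^2 / \omega_k \le C^2 c \gamma \varepsilon / \pi_k$. It changes $R_k a$ and $R_k u$ by vectors of norm $\lesssim (\varepsilon / \gamma) \pi_k / \omega_k \le 1$. Consequently, if all levels before $l$ are heavy, then
\begin{equation}
\label{eqn:heavy}
\begin{gathered}
\gamma / 2 \le D_l \le 2 \gamma, \qquad \|R_l a\| + \|R_l b\| \lesssim 1, \\
0 \le u^T W_l u - \phi(b) \le \frac{\gamma \, \varepsilon}{8 \, \pi_{l-1}} \quad \mbox{when } l \ge 1 .
\end{gathered}
\end{equation}
If the last level is reached in this way, then $\gamma / 2 \le D_l \le \pi_l C \varepsilon$ because $W_l$ is a projector, so that level is not heavy. Let $\ell$ be the first level that is not heavy.

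Call a formula $\tau$ an \textit{$l$-estimate} if
\begin{displaymath}
S(\tau) \lesssim K \quad \mbox{and} \quad |\tau - 2| \, (\pi_l + \varepsilon) \lesssim \varepsilon .
\end{displaymath}
A $0$-estimate satisfies (\ref{eqn:goal}). One will be constructed by descending from level $\ell$. There are at most $m$ steps, so the hidden constants still depend only on $m$ and $n$.

\textit{Part 3, an $\ell$-estimate.} If $\pi_\ell \le \varepsilon$, take $\tau = 0$. Otherwise $\omega_\ell \le \pi_\ell \varepsilon / (c \gamma)$. In that case take
\begin{displaymath}
\tau = \frac{(W_\ell a)^T (W_\ell b)}{(W_\ell a)^T (W_\ell a)} ,
\end{displaymath}
for which $|\tau - 2| \le C \varepsilon / \pi_\ell$. Since $\|W_\ell b\| \lesssim \pi_\ell$, (\ref{eqn:terms}, \ref{eqn:heavy}) give
\begin{displaymath}
S(W_\ell a) + S(W_\ell b) \lesssim \Lambda \left( \omega_\ell + \|R_\ell\| \pi_\ell \right) \lesssim \pi_\ell K .
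\end{displaymath}
Hence $S(\tau) \lesssim K$.

\textit{Part 4, from level $l$ to level $l-1$.} Let $1 \le l \le \ell$, and let $\tau$ be an $l$-estimate. Put $\delta = \varepsilon / \pi_{l-1} < 1$ and $\eta = |\tau - 2| + \delta$. Then
\begin{equation}
\label{eqn:eta}
\eta \, (\pi_l + \varepsilon) \lesssim \varepsilon .
\end{equation}
What is needed is a formula within $2\delta$ of $2$ that has $S \lesssim K$. Consider the quadratic
\begin{displaymath}
\psi(Z) = (b - aZ)^T W_l (b - aZ) - \phi(b) = \psi(2) + 2 D_l (Z - 2) + \gamma_l (Z - 2)^2 ,
\end{displaymath}
in which $0 \le \psi(2) \le \gamma \delta / 8$ by (\ref{eqn:heavy}). Its vertex has the formula $\nu = a^T W_l b / a^T W_l a$ and the value $2 - D_l / \gamma_l$. By (\ref{eqn:terms}, \ref{eqn:heavy}, \ref{eqn:eta}),
\begin{displaymath}
|\nu - 2| \le \frac{2 \gamma}{\gamma_l}, \qquad
S(\nu) \lesssim \frac{\Lambda (\pi_l + \varepsilon)}{\gamma_l} \lesssim \frac{\gamma}{\gamma_l \, \eta} \, K .
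\end{displaymath}
If $\gamma_l \delta \ge \gamma$, then $\nu$ is the required formula.

Suppose $\gamma_l \delta < \gamma$. If $\gamma_l |\tau - 2| \ge \gamma / 2$, then $\nu$ is an $l$-estimate; in that case replace $\tau$ by $\nu$ and recompute $\eta$. Whether or not this replacement is made, (\ref{eqn:eta}) holds, $\gamma_l \eta \le 3 \gamma$, and
\begin{displaymath}
\beta = -a^T W_l (b - a\tau) = D_l + \gamma_l (\tau - 2) \quad \mbox{lies in } [0, 3\gamma] .
\end{displaymath}
The discriminant $\beta^2 - \gamma_l \psi(\tau) = D_l^2 - \gamma_l \psi(2)$ lies in $[\gamma^2/8, \, 4\gamma^2]$. The larger root of $\psi$ therefore has the formula
\begin{displaymath}
\tau' = \tau - \frac{\psi(\tau)}{\beta + \sqrt{\beta^2 - \gamma_l \, \psi(\tau)}} ,
\end{displaymath}
where $\psi(\tau)$, $\beta$, $\gamma_l$ are written by their expressions in $W_l$. The same root formula centered at $2$ shows $|\tau' - 2| \le \psi(2) / D_l \le \delta / 4$. The denominator above is $\asymp \gamma$, so $|\psi(\tau)| \lesssim \gamma \eta$. Now (\ref{eqn:rules}) gives
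\begin{displaymath}
S(\tau') \lesssim S(\tau) + \left[ S(\psi(\tau)) + \eta \, S(\beta) + \eta^2 S(\gamma_l) \right] / \gamma .
\end{displaymath}
Since $\|W_l (b - a\tau)\| \le C \varepsilon + \eta \pi_l \lesssim \varepsilon$, the terms (\ref{eqn:terms}) yield
\begin{align*}
S(\psi(\tau)) &\lesssim \Lambda \varepsilon + \beta \, S(\tau) + S(\phi(b)), \\
S(\beta) &\lesssim \Lambda (\pi_l + \varepsilon) + \gamma_l \, S(\tau), \\
S(\gamma_l) &\lesssim \Lambda \pi_l .
\end{align*}
By lemma \ref{lem:polar}, (\ref{eqn:eta}), $\gamma_l \eta \le 3\gamma$, and $\Lambda \varepsilon = \gamma K$, the bracket is $\lesssim \gamma K$. Thus $\tau'$ is an $(l-1)$-estimate.

\textit{Part 5, the list.} The resulting formula depends only on $j$, the order of deletion, $\ell$, and the cases that occurred. There are finitely many possibilities. If $n = 1$, then $\omega_0 = 1$ and $\gamma \le \|s\| \le C \varepsilon$, so level $0$ is not heavy and no square root is taken.
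\end{proof}

\subsection{Tikhonov Regularization}
\label{sec:tikhonov}

For this problem the gap between rational formulas and square roots is wider.

\begin{theorem}
\label{thm:tikhonov}
Consider Tikhonov regularization with normwise perturbations.
\begin{enumerate}
\item If $m \ge n \ge 2$, then for every finite list $\F$ of rational formulas there is a family of problems on which $\chi$ is bounded and $\B_\F \to \infty$.
\item For any $m$ and $n$ there is a list $\F$ of $2n+1$ formulas, each with at most one square root, for which $\B_\F \lesssim \chi$ on all problems.
\end{enumerate}
\end{theorem}

\begin{proof}
\textit{Part 1.} Let $t = \sqrt{1 + w^2}$, a root of the irreducible polynomial $Z^2 - 1 - w^2$, and let
\begin{displaymath}
A = \mat{-\lambda w & 1/t \\ \lambda & w/t}, \qquad b = \mat{1 \\ w} .
\end{displaymath}
Then $M$ is diagonal with entries $\lambda^2 t^2 + 1$ and $2$, while $x = (0, t/2)^T$ and $r = b/2$. With $j = 2$ one finds $y = 0$, $s = 0$, $\gamma = 2$, $\|p\| = 1$, $\|N\| = O(\lambda^{-2})$, and $\|R\| = O(\lambda^{-1})$. Since $\Lambda$ has order $\lambda$, (\ref{eqn:split}) shows that $\chi$ is bounded. Theorem \ref{thm:criterion} applies with $\kappa = 1$. For larger dimensions, take the direct sum with $\lambda I$, append zero rows, and extend $b$ by zeros.

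\textit{Part 2.} The optimality condition is $A^T r = x$, so $p^T r = v^T x$. Hence
\begin{displaymath}
q^T q - s^T s = 4 \xi \, p^T r = 4 \xi^2 \, v^T v + 4 \xi \, v^T y .
\end{displaymath}
The list consists of $\Phi_0$ and, for each $j$ and each sign, the formula
\begin{displaymath}
y \pm v \, \sqrt{\frac{q^T q - s^T s - 4 \xi \, v^T y}{4 \, v^T v}} .
\end{displaymath}
Inside the root, $\xi = e_j^T \Phi_0$, $p = Wa$, $q = Wb$, and $s = q - 2 p \xi$. One of the two signs is valid whenever $\xi \ne 0$.

By lemma \ref{lem:split} it suffices to consider critical problems, and $b$ may be scaled so that $\xi = 1$. Then $p^T r = v^T x$ reads $\|p\|^2 + p^T s = \|v\|^2 + v^T y$. It follows that $\|p\| \asymp 1$ and $\gamma = \|p\|^2 + \|v\|^2 \asymp 1$. Inequalities (\ref{eqn:pieces}) become
\begin{displaymath}
\|b\| + \Lambda \left( \|s\| + \|y\| + \|R\| \right) \lesssim K .
\end{displaymath}
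Here $W = (I + A E E^T A^T)^{-1}$ has norm at most $1$. So (\ref{eqn:terms}, \ref{eqn:standard}) give $S(q) \lesssim K$ and $S(p) + S(\xi) + S(s) \lesssim K + \Lambda$. The radicand has the value $1$. By (\ref{eqn:rules}, \ref{eqn:critical}), the value of $S$ for the formula is at most a constant times
\begin{displaymath}
S(y) + S(v) + S(q) + \|s\| \, S(s) + \|y\| \, S(\xi) \lesssim K .
\end{displaymath}
\end{proof}

\section{Componentwise Perturbations}
\label{sec:componentwise}

This section turns to ordinary least squares. Subsection \ref{sec:second} exhibits a $3 \times 2$ problem that defeats rational formulas. Subsection \ref{sec:third} connects four copies of it to defeat radicals.

\subsection{Second Example}
\label{sec:second}

Let
\begin{equation}
\label{eqn:block}
H = \mat{t + \lambda & t - \lambda \\ t - \lambda & t + \lambda \\ 1 & 1} .
\end{equation}
The matrix $H^T H$ has eigenvectors $e = (1,1)^T$ and $e' = (1,-1)^T$, with eigenvalues $4t^2 + 2$ and $4 \lambda^2$. For a right side $b = (b_1, b_1, b_3)^T$, the solution is
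\begin{equation}
\label{eqn:sum}
x = \frac{\zeta}{2} \, e \quad \mbox{where} \quad \zeta = e^T x = \frac{2 t b_1 + b_3}{2 t^2 + 1} .
\end{equation}
Multiplying (\ref{eqn:derivative}) by $e^T H^T H$ gives
\begin{equation}
\label{eqn:insensitive}
(4 t^2 + 2) \, \Delta \zeta = (b - 2Hx)^T \Delta H \, e + (2t, 2t, 2) \, \Db .
\end{equation}
The first two entries of $b - 2Hx$ equal $b_1 - 2 t \zeta$. When they vanish, the large entries of $H$ have no first-order effect on $\zeta$.

\begin{theorem}
\label{thm:bjorck}
Consider ordinary least squares with $m > n \ge 2$ and componentwise perturbations. For every finite list $\F$ of rational formulas there is a family of problems on which $\chi$ is bounded and $\B_\F \to \infty$.
\end{theorem}

\begin{proof}
Let $t$ be a root of $2Z^2 + wZ - 1$, whose discriminant $w^2 + 8$ is positive and is not a square in $\mathbb K(w)$. Take $A = H$ and $b = (2, 2, w)^T$. Then $\zeta = 1/t$ and $b_1 = 2 t \zeta$, so $e^T \Dx = O(1)$ for admissible perturbations by (\ref{eqn:insensitive}). The parenthesis in (\ref{eqn:derivative}) is $O(\lambda^2)$, and the eigenvalue for $e'$ is $4 \lambda^2$, so $e'^T \Dx = O(1)$ as well. Thus $\chi$ is bounded. Theorem \ref{thm:criterion} applies with $\kappa = 1$. For larger dimensions, take the direct sum with $I$, append zero rows, and extend $b$ by zeros.
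\end{proof}

For the standard formula the overestimate is already visible with rational data. Take $t = 1/2$, $b = (2,2,1)^T$, and $\lambda \ge 3/2$. Then $x = (1,1)^T$, $r = (1,1,-1)^T$, and $(A^T A)^{-1} = e e^T / 6 + e' e'^T / (8 \lambda^2)$. The largest admissible $\|\Dx\|_\infty$ is $3 - 1/(4 \lambda^2)$, whereas Bj\"orck's bound is
\begin{displaymath}
\left\| \, |A^+| \left( |b| + |A| \, |x| \right) + |(A^T A)^{-1}| \, |A|^T |r| \, \right\|_\infty = \tfrac43 \lambda + 2 .
\end{displaymath}

\subsection{Third Example}
\label{sec:third}

\begin{theorem}
\label{thm:radicals}
Consider ordinary least squares with $n \ge 25$, $m \ge n + 4$, and componentwise perturbations. For every finite list $\F$ of radical formulas there is a family of problems on which $\chi$ is bounded and $\B_\F \to \infty$.
\end{theorem}

\begin{proof}
Let $t$ be a real root of $Z^5 - Z - w$. The polynomial $Z^5 - Z$ has four simple critical points with distinct critical values. Therefore the Galois group over $\mathbb K(w)$ is $S_5$ \citep[sec.\ 4.4]{Serre1992}. By padding as in theorem \ref{thm:bjorck}, it suffices to construct a $29 \times 25$ family.

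\textit{Part 1, a sequence of small problems.} The following six stages are to be solved in order, each in the least squares sense with the earlier unknowns held fixed:
\begin{displaymath}
\begin{array}{lll}
(1) & h_0 = 1, \\ \noalign{\smallskip}
(2) & h_k - \lambda h_0 = t^k - \lambda, & k = 1, \dots, 5, \\ \noalign{\smallskip}
(3) & H g_k \approx \left( -h_k, \; -h_k, \; h_{k+1} - \tfrac12 h_{k-1} \right)^T, & k = 1, \dots, 4, \\ \noalign{\smallskip}
(4) & c_k = e^T g_k + \tfrac12 h_{k-1}, & k = 1, \dots, 4, \\ \noalign{\smallskip}
& c_5 = h_5 - h_1 - w, \\ \noalign{\smallskip}
(5) & c'_k = c_k, & k = 1, \dots, 5, \\ \noalign{\smallskip}
(6) & f = h_1 - \sum_{k=1}^5 \left[ (\lambda + \alpha_k) c_k - \lambda c'_k \right] .
\end{array}
\end{displaymath}
Here $g_k \in \reals^2$, $H$ is the matrix (\ref{eqn:block}), and the $\alpha_k$ will be chosen below. There are $25$ unknowns and $29$ equations. Moving all unknowns to the left gives a block lower triangular matrix whose diagonal blocks have full column rank.

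By (\ref{eqn:sum}),
\begin{equation}
\label{eqn:ck}
c_k = \frac{t^2 h_{k-1} - 2 t h_k + h_{k+1}}{2 t^2 + 1} \quad \mbox{for } k \le 4 .
\end{equation}
Since $h_k = t^k$, every $c_k$ and $c'_k$ is zero, and $f = t$. Also $e^T g_k = -t^{k-1}/2$, so the condition $b_1 = 2 t \zeta$ holds in each problem of stage 3.

Let $\Gamma$ be the Jacobian matrix of $(c_1, \dots, c_5)$ with respect to $(h_1, \dots, h_5)$, as given by (\ref{eqn:ck}) and the equation for $c_5$. Suppose $\Gamma z = 0$, and put $z_0 = 0$. The first four rows force $z_k = k t^{k-1} z_1$. The fifth then says $(5 t^4 - 1) z_1 = 0$. Since $t$ is transcendental, $z = 0$. Thus $\Gamma$ is nonsingular, and one may define
\begin{displaymath}
(\alpha_1, \dots, \alpha_5) = e_1^T \Gamma^{-1}, \quad \mbox{with } \alpha_k \in \rationals(t) .
\end{displaymath}

\textit{Part 2, the sensitivity of $f$.} Follow an admissible perturbation through the stages to first order. The values of all the unknowns are independent of $\lambda$. Stages 1 and 2 give $\Delta h_0 = O(1)$ and $\Delta h = (\Delta h_1, \dots, \Delta h_5)^T = O(\lambda)$. By (\ref{eqn:insensitive}), the large entries of stage 3 do not affect $e^T g_k$. All other entries of stages 3 and 4 are bounded, so
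\begin{displaymath}
\Delta c = \Gamma \, \Delta h + O(1) .
\end{displaymath}
The coefficients of $c_k$ and $c'_k$ multiply zeros, so their perturbations have no effect. The right side of stage 5 is zero and cannot be perturbed. Hence $\Delta c' = \Delta c$, and
\begin{displaymath}
\Delta f = \Delta h_1 - e_1^T \Gamma^{-1} \Delta c + O(1) = O(1) .
\end{displaymath}

\textit{Part 3, a single problem.} Multiply the equations of stage $i$ by $\theta^i$, and solve them all as one least squares problem. In terms of the unweighted blocks, the normal equations for stage $i$, divided by $\theta^{2i}$, are
\begin{displaymath}
\sum_{k \ge i} \theta^{2(k-i)} A_{ki}^T \Big( b_k - \sum_{l \le k} A_{kl} \, x_l \Big) = 0 .
\end{displaymath}
At $\theta = 0$ this is the nonsingular block triangular system of part 1. The solution and its derivatives with respect to the unweighted nonzero entries are rational functions of $\lambda$ and $\theta$. Their denominators are powers of a determinant that, at $\theta = 0$, is a nonzero polynomial in $\lambda$. So if $\theta = \lambda^{-\rho}$ for a large enough integer $\rho$, they differ from their values at $\theta = 0$ by $O(\lambda^{-2})$. The unweighted entries are $O(\lambda)$. Therefore $f \to t$, and still $\Delta f = O(1)$.

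Finally, multiply every column except that of $f$ by a high power of $\lambda$. Componentwise relative perturbations are unaffected by row and column scaling. The other unknowns and their admissible changes now tend to zero. Thus $x \to (0, \dots, 0, t)^T$, and $\chi$ is bounded.

\textit{Part 4, conclusion.} Apart from signs and powers of $\lambda$, the only entries whose coefficients may lie outside $\rationals(w)$ are $t^k - \lambda$, $t \pm \lambda$, and $\lambda + \alpha_k$. Theorem \ref{thm:criterion} applies with $\kappa = 1$, so $\B_\F \ge c \lambda$.
\end{proof}

The zero rows used for padding may have either sign. Hence theorems \ref{thm:bjorck} and \ref{thm:radicals} also hold for ILS problems, with $m_+$ in place of $m$ in the hypotheses.

\section{Discussion}

Any square linear system that has $x$ among its unknowns, and whose entries are rational formulas in the data, is itself a rational formula for $x$. The normal equations and the augmented system are examples. The sensitivity of $x$ to independent perturbations of the occurrences is at least $S(\Phi)$ divided by their number. Theorems \ref{thm:lower}, \ref{thm:tikhonov}, and \ref{thm:bjorck} therefore show that, in their respective settings, no such system of any order is uniformly as well conditioned as the problem. A rounding error analysis that retains only the sizes of separate perturbations to the copies of the data cannot establish forward stability for all those problems. This limits a method of analysis; it does not show that any particular algorithm is unstable.

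For a formula in scalar operations, $S(\Phi)$ is the first-order radius produced by naive interval arithmetic, apart from the choice of norm. A direct method with square roots and pivoting unfolds into finitely many such formulas. So theorem \ref{thm:radicals} covers the naive interval versions of the Householder, Givens, Gram--Schmidt, and Cholesky methods, with any pivoting strategy.

The negative results cannot be evaded by exempting an algebraic set of exceptional data. One may add to the data of any example $\lambda^{-\rho}$ times a fixed rational array. For large $\rho$, this changes neither the order of $\chi$ nor the hypotheses of theorem \ref{thm:criterion}. A suitable array moves the family off any prescribed hypersurface for all large $\lambda$.

The definition of a termwise bound does exclude some devices. Bounds that combine terms before taking norms are outside it. So are formulas whose constants vary continuously with the data, such as centered forms, and formulas that treat a pseudoinverse or a matrix factorization as one operation. The formulas of theorem \ref{thm:roots} establish that an attainable termwise bound exists, but no claim is made that they are efficient.

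\section{Conclusion}

The overestimate found by \citet{Grcar2010} is only partly due to the choice of formula. For normwise perturbations of ILS problems with two or more unknowns, rational rewriting lowers the worst-case termwise bound from order $\chi^2$ to order $\chi^{3/2}$ and no further. Square roots remove the rest. For componentwise perturbations the difficulty already occurs in ordinary least squares, and at size $29 \times 25$ no radicals remove it. The smallest size at which radicals fail is not determined here. Nor is it determined whether the constant in theorem \ref{thm:roots} can be made independent of the dimensions.

\begin{thebibliography}{99}
\frenchspacing
\raggedright

\bibitem[Bj\"orck(1991)]{Bjorck1991}
\AA. Bj\"orck. Component-wise perturbation analysis and error bounds for linear least squares solutions. \textit{BIT}, 31:238--244, 1991.

\bibitem[Bochnak et~al.(1998)Bochnak, Coste, and Roy]{Bochnak1998}
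J. Bochnak, M. Coste, and M.-F. Roy. \textit{Real Algebraic Geometry}. Springer, Berlin, 1998.

\bibitem[Bojanczyk et~al.(2003)Bojanczyk, Higham, and Patel]{Bojanczyk2003}
A. Bojanczyk, N. J. Higham, and H. Patel. Solving the indefinite least squares problem by hyperbolic QR factorization. \textit{SIAM J. Matrix Anal. Appl.}, 24(4):914--931, 2003.

\bibitem[Cucker et~al.(2007)Cucker, Diao, and Wei]{Cucker2007}
F. Cucker, H. Diao, and Y. Wei. On mixed and componentwise condition numbers for Moore--Penrose inverse and linear least squares problems. \textit{Math. Comp.}, 76:947--963, 2007.

\bibitem[Diao and Zhou(2016)]{Diao2016}
H.-A. Diao and T.-Y. Zhou. Backward error and condition number analysis for the indefinite linear least squares problem. arXiv:1612.06655, 2016.

\bibitem[Grcar(2003)]{Grcar2003}
J. F. Grcar. Optimal sensitivity analysis of linear least squares. Report LBNL-52434, Lawrence Berkeley National Laboratory, 2003.

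\bibitem[Grcar(2010)]{Grcar2010}
J. F. Grcar. Unattainability of a perturbation bound for indefinite linear least squares problems. arXiv:1004.4921, 2010.

\bibitem[Higham(2002)]{Higham2002}
N. J. Higham. \textit{Accuracy and Stability of Numerical Algorithms}. SIAM, Philadelphia, second edition, 2002.

\bibitem[Krawczyk and Neumaier(1985)]{Krawczyk1985}
R. Krawczyk and A. Neumaier. Interval slopes for rational functions and associated centered forms. \textit{SIAM J. Numer. Anal.}, 22:604--616, 1985.

\bibitem[Li and Wang(2016)]{Li2016}
H. Li and S. Wang. On the partial condition numbers for the indefinite least squares problem. arXiv:1605.05164, 2016.

\bibitem[Malyshev(2003)]{Malyshev2003}
A. N. Malyshev. A unified theory of conditioning for linear least squares and Tikhonov regularization solutions. \textit{SIAM J. Matrix Anal. Appl.}, 24(4):1186--1196, 2003.

\bibitem[Moore(1966)]{Moore1966}
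R. E. Moore. \textit{Interval Analysis}. Prentice-Hall, Englewood Cliffs, 1966.

\bibitem[Pham and Teissier(1969)]{Pham1969}
F. Pham and B. Teissier. Fractions lipschitziennes d'une alg\`ebre analytique complexe et saturation de Zariski. Preprint, \'Ecole Polytechnique, 1969.

\bibitem[Serre(1992)]{Serre1992}
J.-P. Serre. \textit{Topics in Galois Theory}. Jones and Bartlett, Boston, 1992.

\bibitem[Skeel(1979)]{Skeel1979}
R. D. Skeel. Scaling for numerical stability in Gaussian elimination. \textit{J. ACM}, 26:494--526, 1979.

\bibitem[Zhou et~al.(1996)Zhou, Doyle, and Glover]{Zhou1996}
K. Zhou, J. C. Doyle, and K. Glover. \textit{Robust and Optimal Control}. Prentice Hall, Upper Saddle River, 1996.

\end{thebibliography}

\end{document}
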